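# Symmetry Breaking in Reversible Mutation Processes for Biological Sequences

Claude

*Autonomous unpublished manuscript*

## Abstract

Stein discrepancies for biological sequences are built from a reversible Markov process that substitutes, inserts and deletes letters. Since every letter is constantly exposed to substitution, one expects this process to forget the base composition of its starting sequence, however long that sequence is. In this paper we show that whether it does so is decided by a phase transition, which already occurs for lag 1 autoregressive models of DNA. When neighbouring letters are weakly dependent, GC content is forgotten exponentially fast, uniformly over starting sequences. When they are strongly dependent, the symmetry between A/T and G/C can break spontaneously: a long AT-rich sequence stays AT-rich, and a long GC-rich sequence stays GC-rich, for as long as it remains long. This happens at every stop probability, for the standard balancing functions, and under small asymmetric perturbations of the model. The result is a one-dimensional nearest-neighbour process that has positive rates, satisfies detailed balance, and still stores a bit, which is impossible on a fixed lattice. It also follows that bounded scalar field Stein discrepancies can certify the GC content of a sample in the first regime and cannot in the second.

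## 1 Introduction

Amin et al. [2022, 2023] introduced the KSD-B, a kernelized Stein discrepancy for distributions over sequences of variable length. Its Stein operator comes from a locally balanced Markov process [Zanella, 2020] whose moves are single mutations; Baum et al. [2023] use a related construction. The theory of the KSD-B turns on what this process does to very long sequences, and so far only their length has been studied. In particular, Amin et al. [2022, Proposition A.11] show that a scalar field discrepancy with a bounded kernel can vanish on samples that are far too long. One might hope that length is all that goes wrong, and that such samples at least have the right composition. This leads to a basic question about the process: does it forget the composition of a long sequence?

In this paper we show that the answer undergoes a phase transition. We study lag 1 autoregressive models that treat the pairs A/T and G/C symmetrically. Near the model with independent letters, the expected GC content is within $5e^{-t}$ of one half at time $t$, from every starting sequence. For models that strongly favour dinucleotide repeats, GC content can instead stay near zero, or near one, for arbitrarily long times.

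The transition has two consequences. First, it determines in these regimes whether a small scalar field discrepancy says anything about composition. Second, it shows that adding insertions and deletions to a sampler can destroy its local mixing. With substitutions alone the process is a reversible one-dimensional spin system with finite-range interactions, and such systems forget their initial state at every temperature [Holley and Stroock, 1989]. With independent letters it is the model of Thorne et al. [1991], which forgets composition as well. Memory appears only when context dependence and changes of length are combined.

Noisy one-dimensional systems that remember are rare. On a fixed lattice, attractive nearest-neighbour systems with two states and positive rates are ergodic [Gray, 1982], and the known non-ergodic systems with positive rates are irreversible and have very many states [Gács, 2001, 2023]. Context-dependent processes on strings go back at least to Malyshev [1998]. The closest work to ours is that of Toom [2004], who discovered that variable length permits non-ergodicity in one dimension. His process is irreversible and its noise acts in one direction, so one of its two phases is a trap. Ramos and Toom [2010] studied a version with two-way noise by simulation and mean-field approximation. We know of no earlier proof of symmetry breaking for a variable-length process that is reversible, or in which all substitutions have positive rate. We use Toom's mechanism, in which a boundary between two phases consumes letters on both sides. In our setting every such loss can be undone by an insertion, and we replace his contour argument with a Foster–Lyapunov function resembling a gapped subsequence feature [Lodhi et al., 2002]. The same function handles weak dependence, together with a cluster-flipping argument in the spirit of Swendsen and Wang [1987] and Lubetzky and Sly [2016].

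## 2 A mutation process for autoregressive sequence models

In this section we recall the process, introduce the models, and define what it means to remember composition.

**The mutation process.** Let $S$ be the set of finite sequences over $\{\mathtt A,\mathtt T,\mathtt G,\mathtt C\}$, and let $p$ be a distribution on $S$ with full support. A balancing function is a continuous $\chi\ge0$ with $\chi(0)=0$ and $\chi(t)=t\chi(1/t)$. In the process $(X_t)_t$, each single substitution, insertion or deletion taking $X$ to $Y$ occurs at rate $\chi(p(Y)/p(X))$. The process is reversible with respect to $p$. We write $\mathcal L_p$ for its generator, which is the operator $\mathcal T_p\nabla$ of Amin et al. [2022], and $P_t$ for its semigroup. We make one assumption throughout, which covers $\min\{t,1\}$, $\sqrt t$ and $2t/(1+t)$.

**Assumption 2.1.** *$\chi$ is non-decreasing, $\chi(1)=1$, and $\chi(t^2)/\chi(t)\to0$ as $t\to0$.*

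**A family of autoregressive models.** Call $\mathtt A,\mathtt T$ *weak* and $\mathtt G,\mathtt C$ *strong*. A *bond* is a pair of adjacent letters. It is a *match* if the letters are complementary ($\mathtt{AT},\mathtt{TA},\mathtt{GC},\mathtt{CG}$), a *stutter* if they are equal, and a *wall* if one is weak and the other strong. For $z,\epsilon,\eta>0$ with $z(1+\epsilon+2\eta)<1$, define
$$p_{z,\epsilon,\eta}(X)\propto z^{|X|}\,\epsilon^{\#\text{stutters}}\,\eta^{\#\text{walls}}.$$
This is a lag 1 autoregressive model that stops after each letter with probability $1-z(1+\epsilon+2\eta)$. Its letters are independent when $\epsilon=\eta=1$. It is always invariant under the *swap* $\mathtt A\leftrightarrow\mathtt G$, $\mathtt T\leftrightarrow\mathtt C$. Every mutation has a positive rate that depends only on the letter concerned and its two neighbours.

**Measuring memory.** Let $\mathrm{gc}(X)$ be the fraction of strong letters in $X$, with $\mathrm{gc}(\emptyset)=1/2$. By symmetry its mean under $p_{z,\epsilon,\eta}$ is $1/2$. From any fixed starting sequence the process converges to $p$, so, as usual for phase transitions, we let the system become large before time does. Define
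$$\mathrm{mem}(p)=\lim_{t\to\infty}\ \sup_{X,X'\in S}\big(P_t\mathrm{gc}(X)-P_t\mathrm{gc}(X')\big).$$
The limit exists because the supremum is non-increasing in $t$.

## 3 Forgetting and remembering base composition

In this section we state the two sides of the transition and their consequence for Stein discrepancies.

**Weakly dependent models forget.** Our first result holds on an open set of parameters around each model with independent letters.

**Theorem 3.1.** *Say $0<z_0<1/4$. For all $(z,\epsilon,\eta)$ close enough to $(z_0,1,1)$, the process for $p=p_{z,\epsilon,\eta}$ satisfies*
$$|P_t\mathrm{gc}(X)-1/2|\le5e^{-t}\qquad\text{for all }X\in S,\ t\ge0.$$
*In particular $\mathrm{mem}(p)=0$.*

**Strongly dependent models remember.** Our main result allows the model to be perturbed. Say $p$ is *$\iota$-close* to $p'$ if $p(Y)/p(X)$ and $p'(Y)/p'(X)$ are within a factor $e^{\iota}$ of each other whenever $X$ and $Y$ differ by one mutation. Such a $p$ need not be symmetric or have finite lag. Let $b(X)$ count the bonds of $X$ other than $\mathtt{AT}$ and $\mathtt{TA}$, and let $\tau_\ell$ be the first time at which $|X_t|=\ell$.

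**Theorem 3.2.** *Say $0<z<1$. There is an $\iota>0$, and for each $\delta>0$ an $\epsilon_0>0$, such that the following holds. Say $0<\epsilon\le\epsilon_0$, $0<\eta\le\epsilon^3$, and $p$ is $\iota$-close to $p_{z,\epsilon,\eta}$. Then there are $C,c>0$ such that for all $L>\ell\ge2$, the process started from the sequence $\mathtt{ATAT}\ldots$ of length $L$ satisfies*
$$P\big(b(X_t)\ge\delta|X_t|\text{ for some }t\le\tau_\ell\big)\le Ce^{-c\ell}.$$
*The same holds with $\mathtt G,\mathtt C$ in place of $\mathtt A,\mathtt T$, and $\mathrm{mem}(p)\ge1-2\delta$.*

The bound does not depend on $L$, although $\tau_\ell\to\infty$ as $L\to\infty$. Both regimes occur at any given stop probability, since a small change in $z$ is an allowed perturbation. Moreover, one may penalize every weak letter by a factor $e^{-\iota}$ and the AT-rich phase still survives.

To see why the theorem should hold, consider an island of $\mathtt{GC}$ repeats inside a long $\mathtt{AT}$ repeat. Within a repeat every mutation creates a costly bond, so the background contracts slowly. At a wall, letters can be inserted and deleted without creating such a bond, and deletions win because $z<1$. The island is therefore eaten from both ends before the background brings other islands close to it. The proof must also control very large islands, whose fate is decided by their interior, and crowds of islands that merge.

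**Stein discrepancies inherit the transition.** For a distribution $q$ with finite mean length, let
$$D_p(q)=\sup_{\|f\|_\infty\le1}E_q\mathcal L_pf.$$
This bounds from above every scalar field KSD-B whose kernel satisfies $k(X,X)\le1$.

**Corollary 3.3.** *(A) If $p$ is as in Theorem 3.1, then $|E_q\mathrm{gc}-E_p\mathrm{gc}|\le5D_p(q)$ for every $q$ with finite mean length.*

*(B) If $p$ is as in Theorem 3.2, there are distributions $q_n,q_n'$ with finite mean length such that $D_p(q_n)\to0$ and $D_p(q'_n)\to0$, while $\limsup_nE_{q_n}\mathrm{gc}\le\delta$ and $\liminf_nE_{q'_n}\mathrm{gc}\ge1-\delta$.*

Part (A) uses a single bounded test function $f$, so adding $f(X)f(Y)$ to any bounded kernel gives a KSD-B that controls GC content. By part (B), no bounded scalar field kernel does so in the strongly dependent regime.

## 4 Conclusion

We have shown that the process underlying the KSD-B has a phase transition, even for lag 1 autoregressive models. In the ordered phase a long sequence keeps its composition until it has become short, and bounded scalar field discrepancies cannot detect the resulting bias. Our proofs are perturbative at both ends. They do not locate the transition, show that it is unique, or decide on which side models fitted to real genomes lie. Models with strong tandem repeats are the natural place to look.

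## A Proofs

Section A.1 fixes notation, and section A.2 develops the sums from which both of our Foster–Lyapunov functions are built. We then prove Theorem 3.2 in section A.3, Theorem 3.1 in section A.4, and Corollary 3.3 in section A.5.

### A.1 Notation

For a mutation taking $X$ to $Y$ we write $\Delta f=f(Y)-f(X)$. The *drift* of $f$ under a set of mutations is the sum over that set of rate times $\Delta f$. Monotonicity and the balancing identity give
$$\chi(t)\le\chi(st)\le s\chi(t)\qquad(s\ge1).\tag{1}$$

In each model we consider, the rates of single mutations are bounded. The total rate is therefore $O(|X|+1)$ and the process does not explode. If every letter is deleted at rate at most $d$, then following the initial letters shows that
$$|X_t|\text{ stochastically dominates }\mathrm{Binomial}(|X_0|,e^{-dt}).\tag{2}$$

We use Dynkin's formula in the following standard form, obtained by stopping on finite sets and applying Fatou's lemma. If $U,f,g\ge0$ and $\mathcal L_pU\le-f+g$ on the states visited before a stopping time $T$, then
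$$E[U(X_T);T<\infty]+E\int_0^Tf(X_t)\,dt\le U(X_0)+E\int_0^Tg(X_t)\,dt.\tag{3}$$

### A.2 Gapped subset sums

Consider a finite ordered list of *objects* $j$, with weights $\varphi_j>0$ and integer positions that are non-decreasing along the list. The *gaps* of a non-empty subset $I$ are the distances between its consecutive members. For $R\ge4$ let $\psi(g)=(1+g/R)^{-2}$, and define
$$w(I)=\prod_{j\in I}\varphi_j\prod_{\text{gaps }g\text{ of }I}\psi(g),\qquad V=\sum_{I\ne\emptyset}w(I),\qquad V_j=\sum_{I\ni j}w(I).$$
Also let $W=\sum_jV_j=\sum_I|I|w(I)$. The next lemma describes how these sums respond to local changes.

**Lemma A.1.** *(A) Lowering weights or widening gaps does not increase any $w(I)$. Objects at a common position can be fused into one object, with $1+\varphi=\prod_j(1+\varphi_j)$, without changing $V$ or the $V_j$ of any other object. In particular, adding an object of weight $\varphi$ at the position of $j$ increases $V$ by $\varphi(1+1/\varphi_j)V_j$.*

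*(B) Narrowing a gap $g$ by at most $2$ multiplies $w(I)$ by at most $1+12/(R+g)\le4$.*

*(C) Adding to $I$ an object of weight $\varphi$, at distance $m$ from the nearest member of $I$, multiplies $w(I)$ by a factor between $\varphi\psi(m)$ and $4\varphi\psi(m)$. The sum of $\psi(m)$ over all integer positions is at most $3R|I|$.*

*(D) Say some objects, each of weight at least $16$, are called heavy. For a gap $g$ of $I$, let $k$ count the heavy objects listed strictly between the two members that bound it. Then*
$$\sum_Iw(I)\sum_{\text{gaps of }I}\frac{k}{R+g}\le\frac{3W}{R}.$$

*Proof.* Part (A) holds because $\psi$ is decreasing and $\psi(0)=1$. Part (B) follows from $(1-x)^{-2}\le1+6x$ on $[0,1/2]$.

In (C), the factor is $\varphi\psi(m)$ if the object is added at an end of $I$. Otherwise it is $\varphi\psi(m)\psi(m')/\psi(m+m')$ for some $m'\ge m$, and $1\le\psi(m')/\psi(m+m')\le4$. Also $\sum_{m\in\mathbb Z}\psi(|m|)\le1+2R$.

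In (D), call a gap crowded if $k>g/R$. A gap that is not crowded has $k/(R+g)\le1/R$, so these gaps contribute at most $W/R$. Given a crowded gap of $I$, add its $k$ heavy objects to $I$ to get a set $I'$. Since $e^{-2x/R}\le\psi(x)\le1$,
$$w(I')\ge16^ke^{-2g/R}w(I)\ge2^kw(I).$$
The set $I$ and the gap can be recovered from $I'$, the member of $I'$ at the left end of the gap, and $k$. Crowded gaps therefore contribute at most $R^{-1}W\sum_{k\ge1}k2^{-k}=2W/R$. □

### A.3 Proofs for strongly dependent models

We list the mutations in section A.3.1 and show in section A.3.2 that each run of weak or strong letters shrinks. In section A.3.3 we combine these estimates into one drift inequality, from which the theorem follows in section A.3.4.

Fix $z\in(0,1)$, and assume $\eta\le\epsilon^3$ and $|X|\ge2$. In this section $C$ and $c$ denote positive constants that depend only on $z$ and may change from line to line. Set
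$$\nu=\chi(\epsilon),\quad\nu'=\chi(\epsilon^2),\quad\kappa=\chi(1/\epsilon),\quad u=\chi(z/\epsilon),\quad v=\chi(1/(z\epsilon)).$$
Then $\nu=\epsilon\kappa$ and $\nu'\le\nu\le1\le\kappa$. Both $\nu$ and $\nu'/\nu$ tend to zero with $\epsilon$. By (1), $z\kappa\le u\le\kappa\le v\le\kappa/z$.

#### A.3.1 Mutations in terms of bonds

Write $0$ for a match, $1$ for a stutter, $\star$ for a wall, and $\partial$ for an end of the sequence. A *domain* is a maximal run of weak letters or of strong letters. Its *word* is the string of 0s and 1s formed by its inner bonds. A domain with one letter is a *singleton*.

Complementing a singleton changes no bond type, and we ignore it. Up to mirror image, the other mutations that preserve the number of walls are as follows, with their rates under $p_{z,\epsilon,\eta}$. The list is obtained by trying each letter between each pair of neighbours.

| Mutation | Kind | Rate | Rate of reverse |
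|---|---|---|---|
| $00\to1$ | deletion | $\epsilon u/z$ | $u$ |
| $a\to a1$, for $a\in\{0,1,\star,\partial\}$ | insertion | $z\epsilon v$ | $v$ |
| $a\to a0$, for $a\in\{\star,\partial\}$ | insertion | $\chi(z)$ | $\chi(1/z)$ |
| $00\to11$ | substitution | $\nu'$ | $\chi(\epsilon^{-2})$ |
| $01\to10$ (a *hop*) | substitution | $1$ | $1$ |
| $a0\to a1$, for $a\in\{\star,\partial\}$ | substitution | $\nu$ | $\kappa$ |
| $0{\star}\to{\star}0$ | substitution | $1$ | $1$ |
| $0{\star}\to{\star}1$ | substitution | $\nu$ | $\kappa$ |
| $1{\star}\to{\star}1$ | substitution | $1$ | $1$ |

A mutation that creates walls creates a singleton. Its probability ratio is at most $\eta/\epsilon\le\epsilon^2$, so its rate is at most $\nu'$. A mutation that destroys walls removes a singleton and has rate at least $1$.

We call ${\star}1\to0{\star}$, ${\star}1\to1{\star}$ and their mirror images *transfers*. In a transfer, a stutter of one domain becomes a bond of the next. The *moves of a domain* $J$ are all the other mutations in the table, reverses included, that change the word of $J$.

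#### A.3.2 Domains shrink

Length alone is not a Foster–Lyapunov function. For example, if $\chi(t)=\min\{t,1\}$ and $z>1/\sqrt2$, a long perfect repeat gains letters faster than it loses them, much as in Amin et al. [2022, Proposition A.22]. We therefore give stutters their own weight, and add a penalty when they are close to each other or to an end of the domain.

Let $h=2u/(u+2zv)$ and $c_0=z(1-z)$. Then $z/2\le h<2$ and $(2-h)u=2zhv$, so
$$(2-h)u-2hv\le-c_0\kappa,\qquad(h-2)\epsilon u/z+2hz\epsilon v\le-c_0\nu.\tag{4}$$
Say a domain $J$ has $N_0$ matches and $N_1$ stutters. For a stutter $j$ of $J$, let $d_j$ be the smallest number of matches separating $j$ from another stutter of $J$ or from an end of $J$. For constants $r\in(0,1)$ and $K\ge2$, define
$$F_0=N_0+hN_1,\qquad F_1=\sum_jr^{d_j},\qquad F(J)=F_0+KF_1,\qquad\Lambda_J=1+\nu N_0+\kappa N_1.$$
Note that $\Lambda_J\ge\nu|J|$, where $|J|$ is the number of letters. In a transfer, $F$ of the giving domain falls by $h+K$, and $F$ of the receiving domain rises by at most $h+K$.

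**Lemma A.2.** *There are $r,K$ and $\theta,\iota,c_1\in(0,\log2]$, depending only on $z$, such that the following hold when $\epsilon$ is small and $p$ is $\iota$-close to $p_{z,\epsilon,\eta}$.*

*(A) The sum over the moves of $J$ of rate times $(e^{\theta\Delta F(J)}-1)$ is at most $-c_1\Lambda_J$ if $J$ is not a singleton, and at most $1/8$ if it is.*

*(B) A move of $J$ raises $\theta F(J)$ by at most $\log2$. A mutation that changes the number of walls raises $\theta\sum_JF(J)$ by at most $\log2$. Also $\sigma:=e^{\theta(h+K)}-1\le1$.*

*Proof.* Say $J$ is not a singleton. The move $11\to00$ has $\Delta F\le2-2(h+K)<0$, so we omit it. Call each remaining move a birth, a death or a slide according to whether it raises, lowers or preserves $N_1$. We first use the rates of $p_{z,\epsilon,\eta}$. Until $r$ and $K$ are chosen, $C$ does not depend on them.

The drift of $F_0$ has three parts.

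- *Births.* The move $00\to1$ is available at $N_0-N_1-1$ or more places, and every match admits $0\to01$ and $0\to10$. By (4) these contribute at most $-c_0\nu N_0+C\nu(N_1+1)$. The other births contribute at most $C\nu(N_1+1)+C\nu'N_0$.
- *Deaths.* A stutter with $d_j\ge1$ dies in exactly three ways, namely $1\to00$, $01\to0$ and $10\to0$. By (4) it contributes at most $-c_0\kappa$. At most $F_1$ stutters have $d_j=0$, and each contributes at most $C\kappa$.
- *Slides.* Hops preserve $F_0$. Consider an end of $J$ whose terminal bond is a match. Insertion and deletion of a match there contribute $\chi(z)-\chi(1/z)\le-(1-z)$. If the end is a wall, $J$ passes a match across it at rate at least $1$ and receives one at rate at most $1$. If instead the terminal bond is a stutter, the end contributes at most $2$, and $F_1\ge1$.

Since $\nu(N_1+1)+\nu'N_0\le(\nu+\nu'/\nu)\Lambda_J$, the drift of $F_0$ is at most
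$$-c_0\Lambda_J+C\kappa F_1+C(\nu+\nu'/\nu)\Lambda_J.\tag{5}$$

Next consider $F_1$. Each stutter dies by $1\to00$ at rate $u\ge z\kappa$, and no death lowers $d_j$ for a surviving stutter. A slide lowers $d_j$ by at most one. It does so only if $j$ or the next stutter on either side hops, or an end loses a match, and these events have total rate at most $C$.

A birth of one stutter with $d_j=m$ raises $F_1$ by at most $3r^m$, since only the new stutter and the next stutter on each side are affected. For each $m$ there are at most $C(N_1+1)$ such births, each of rate at most $C\nu$. The move $00\to11$ raises $F_1$ by at most $4$. So the drift of $F_1$ is at most
$$-z\kappa F_1+C(1/r-1)F_1+\frac{C}{1-r}(\nu+\nu'/\nu)\Lambda_J.\tag{6}$$

Choose $r$ so that $C(1/r-1)\le z/2$ in (6), and then $K$ so that $Kz/2$ exceeds the constant in (5). For small $\epsilon$ the drift of $F$ is then at most $-c_0\Lambda_J/2$.

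Any mutation alters boundedly many bonds and boundedly many $d_j$, so it changes $F$ by at most $C$. This gives (B) for small $\theta$. The moves we have kept have total rate at most $C\Lambda_J$. By (1), passing to $p$ multiplies each rate by a factor in $[e^{-\iota},e^\iota]$. The sum in (A) is therefore at most $\theta(-c_0/2+C\iota+C\theta)\Lambda_J$, which proves the claim for small $\theta$ and $\iota$. The moves of a singleton have total rate at most $C$, so its sum is at most $C\theta\le1/8$. □

From now on $p$ is as in Lemma A.2, so all rates are within a factor $2$ of those in section A.3.1. We first deduce that the whole sequence shrinks.

**Lemma A.3.** *For small $\epsilon$ and $|X_0|>\ell\ge2$,*
$$E\int_0^{\tau_\ell}|X_t|\,dt\le\frac{C|X_0|}\nu,\qquad E\tau_\ell\le\frac{C\log|X_0|}\nu,\qquad E\int_0^{\tau_\ell}\frac{dt}{|X_t|}\le\frac C\nu.$$

*Proof.* Let $\Gamma(X)=\sum_J(F(J)+4/\theta)$, so that $\Gamma\ge1$ and $c|X|\le\Gamma\le C|X|$. Since $\theta x\le e^{\theta x}-1$, the moves of $J$ contribute at most $-c_1\Lambda_J/\theta$ to $\mathcal L_p\Gamma$, or at most $1/(8\theta)$ if $J$ is a singleton. Every mutation that destroys walls lowers $\Gamma$ by at least $3/\theta$, and each singleton is deleted at rate at least $1/2$. Transfers do not raise $\Gamma$. Mutations that create walls contribute at most $C\nu'|X|$. Hence, for small $\epsilon$,
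$$\mathcal L_p\Gamma\le-c\sum_J\Lambda_J+C\nu'|X|\le-c\nu\Gamma.$$
For concave increasing $\phi$ we have $\mathcal L_p\phi(\Gamma)\le\phi'(\Gamma)\mathcal L_p\Gamma$. Now apply (3) to $\Gamma$, $\log\Gamma$ and $1-1/\Gamma$. □

#### A.3.3 A Foster–Lyapunov function for islands

Call the bonds $\mathtt{AT}$ and $\mathtt{TA}$ *ground bonds*, and let $n(X)=|X|-1-b(X)$ be their number. Call the strong domains *islands*. We apply section A.2 with two kinds of objects, ordered along the sequence:

- each island $J$, with weight $\varphi_J=H^{\#\{\text{walls bounding }J\}}e^{\theta F(J)}$;
- each weak stutter, with weight $\sigma$.

The position of an object or letter is the number of ground bonds to its left. We take $\lambda=\min\{z/2,c_1,1/8\}$ and $H=8/\lambda\ge16$. Let $V(X)$ be the resulting gapped subset sum, which vanishes on $\mathtt{ATAT}\ldots$. The constants $C,c$ below do not depend on $R$.

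**Proposition A.4.** *Say $R$ is large enough in terms of $z$, and $\epsilon$ is small enough in terms of $z$, $\chi$ and $R$. Then*

*(A) $\mathcal L_pV\le-\lambda V/4+C\nu|X|$.*

*(B) The mutations that lower $n$ have total rate at most $C(\nu|X|+b(X)+1)$. Each lowers $n$ by at most $2$ and satisfies $V(Y)\le C(V(X)+1)$.*

*(C) $V(X)\ge e^{-2|X|/R}(e^{\theta zb(X)/2}-1)$.*

*Proof.* We go through the ways in which a mutation can change $V$, using Lemma A.1 (A) throughout. Creating ground bonds only widens gaps, so we may ignore that effect.

*1. A weak stutter $j$ dies.* Removing it lowers $V$ by $V_j$. The move $1\to00$ alone contributes at most $-(z/2)V_j$.

*2. An island $J$ makes a move.* The change in its weight changes $V$ by $(e^{\theta\Delta F(J)}-1)V_J$. By Lemma A.2 these changes contribute at most $-c_1\Lambda_JV_J$, or at most $V_J/8$ for a singleton. Such a move may also remove a ground bond or create a weak stutter, and we count these effects in steps 8 and 9.

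*3. A singleton island $J$ is removed.* It is replaced by at most two weak stutters, whose fused weight is at most $3\le\varphi_J/2$. So $\Delta V\le-V_J/2$, and this happens at rate at least $1/2$.

Set $\Lambda_j=1$ for weak stutters, and let $\tilde W=\sum_j\Lambda_jV_j$, summed over all objects. Then $\tilde W\ge W\ge V$. Steps 1 to 3 contribute at most $-\lambda\tilde W$.

*4. A weak singleton is removed.* If it separated two islands, these had the same position. The merged island has weight at most $2H^{-2}$ times the product of their weights, which is less than their fused weight. If the singleton was at an end of the sequence, the weight of the adjacent island is multiplied by at most $2/H$. In both cases $\Delta V\le0$.

*5. A transfer occurs at a wall of an island $J$.* If a weak stutter enters $J$, the new weight is at most $(1+\sigma)\varphi_J$. This is less than the fused weight of the two old objects, so $\Delta V\le0$. If a stutter of $J$ becomes a ground bond, then again $\Delta V\le0$. If it becomes a weak stutter, the two resulting objects have weights $\varphi_J/(1+\sigma)$ and $\sigma$, with fused weight $\varphi_J+\sigma$. Then $\Delta V=\sigma V_J/\varphi_J\le V_J/H$, at total rate at most $4$. Transfers thus contribute at most $\lambda\tilde W/2$.

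*6. A weak singleton is created in an island $J$, or between $J$ and an end of the sequence.* The resulting pieces share a position, and their fused weight is at most $6H^2\varphi_J$. The total rate is at most $C\nu'|J|\le C(\nu'/\nu)\Lambda_J$. The contribution is at most $C(\nu'/\nu)\tilde W$.

*7. A weak stutter $j$ hops.* Its position changes by one and nothing else changes. By Lemma A.1 (B), $\Delta V\le12V_j/R$. The contribution is at most $CW/R$.

*8. Ground bonds are removed, other than by a hop.* Here we bound the terms $w(I)$ that contain no newly created object. A mutation removes one ground bond or two adjacent ones, so it narrows at most one gap of $I$. Any accompanying change from step 2 at most doubles $w(I)$.

Each ground bond is removed at rate at most $C\nu$, unless it is next to a wall or an end of the sequence, in which case the rate is at most $C$. A bond at an end of the sequence lies in no gap. A gap of size $g$ that skips $k$ islands contains at most $2k+2$ ground bonds next to walls. By Lemma A.1 (B) and (D), with the islands that have a wall taken as heavy, the contribution is at most
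$$C\sum_Iw(I)\sum_{\text{gaps of }I}\frac{\nu g+k+1}{R+g}\le C(\nu+1/R)W.$$

*9. New objects are created, other than as in steps 3 to 6.* Here we bound the terms that contain them. The mutation creates a singleton island or at most two weak stutters, with fused weight at most $H^2$. Place this object at the position $y$ of a weak letter at or next to the mutation, and afterwards apply the changes of steps 2 and 8. Those changes multiply each term by at most $C$.

The new terms therefore sum to at most $CA(y)$, where $A(y)$ is the increase in $V(X)$ on adding an object of weight one at $y$. By Lemma A.1 (A) and (C),
$$A(y)\le1+4V,\qquad\sum_{y=0}^{n}A(y)\le|X|+12RW,\qquad A(y)\le(1+1/\sigma)V_j\ \text{ if $j$ is at $y$}.$$
These mutations have rate at most $C\nu$ per weak letter. Consecutive weak letters at the same position are separated by an object, so the number of weak letters at $y$ exceeds the number of objects there by at most one. Since $\sigma\ge\theta$, the contribution is at most $C\nu(|X|+RW)$.

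Adding the nine steps gives
$$\mathcal L_pV\le\big(-\lambda/2+C/R+C\nu'/\nu+C\nu R\big)\tilde W+C\nu|X|.$$
This proves (A) for large $R$ and small $\epsilon$. Part (B) follows from the bounds in steps 8 and 9.

For (C), the gaps of any set sum to at most $|X|$, so $V\ge e^{-2|X|/R}\big(\prod_j(1+\varphi_j)-1\big)$. Every bond that is not a ground bond is a wall of exactly one island, an inner bond of an island, or a weak stutter. In each case it contributes a factor of at least $e^{\theta z/2}$ to the product. □

#### A.3.4 Memory of the initial phase

The drift inequality has a source term proportional to the length. Dividing by the squared length makes this term integrable over the whole trajectory.

*Proof of Theorem 3.2.* We may assume that $\delta\le1/4$ is as small as we like in terms of $z$. We may also assume that $\ell$ is large, since finitely many $\ell$ can be absorbed into the constant of the theorem. Choose $R\ge8/(\theta z\delta)$ large enough for Proposition A.4, and then $\epsilon$ small.

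Call $X$ *bad* if $b(X)\ge\delta|X|$, and let $T$ be the first time at which $X_t$ is bad or has length $\ell$. By Lemma A.3, $T$ is finite almost surely. Define $U=V/(n+4)^2$. For a mutation taking $X$ to $Y$,
$$\Delta U=\frac{\Delta V}{(n(X)+4)^2}+V(Y)\,\Delta\big[(n+4)^{-2}\big].$$
The last term is positive only if $n$ falls. Before time $T$ we have $b<\delta|X|$ and $n\ge|X|/2$. Proposition A.4 (A) and (B) then give
$$\mathcal L_pU\le\frac{-\lambda V/4+C\nu|X|+C(\nu+\delta+1/\ell)(V+1)}{(n+4)^2}\le\frac C{|X|},$$
provided $\nu$, $\delta$ and $1/\ell$ are small. Since $U(X_0)=0$, (3) and Lemma A.3 yield
$$EU(X_T)\le C/\nu,\tag{7}$$
uniformly in $L$ and $\ell$. By Proposition A.4 (C) and our choice of $R$, every long enough bad sequence satisfies
$$U(X)\ge\frac{e^{\theta z\delta|X|/4}-1}{(|X|+4)^2}\ge e^{\theta z\delta|X|/8}.\tag{8}$$
As $|X_T|\ge\ell$, Markov's inequality gives $P(X_T\text{ is bad})\le C\nu^{-1}e^{-\theta z\delta\ell/8}$. This is the first claim. The image of $p$ under the swap is also $\iota$-close to $p_{z,\epsilon,\eta}$, which gives the claim for $\mathtt G,\mathtt C$.

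If $|X|\ge2$ and $X$ is not bad, it has a weak letter. Every island $J$ then accounts for at least $|J|$ of the bonds counted by $b(X)$, so $\mathrm{gc}(X)<\delta$. Now fix $t$, take $\ell=\lfloor\sqrt L\rfloor$, and let $L\to\infty$. By (2), $P(\tau_\ell>t)\to1$. Hence $\inf_XP_t\mathrm{gc}(X)\le\delta$, and likewise $\sup_XP_t\mathrm{gc}(X)\ge1-\delta$. Since $t$ was arbitrary, $\mathrm{mem}(p)\ge1-2\delta$. □

### A.4 Proofs for weakly dependent models

In section A.4.1 we mark the letters that may still carry information about the initial sequence. In section A.4.2 we show that they die out faster than the sequence shrinks. The parameters $\theta,\iota,R$ are chosen afresh, and $C,c$ now depend only on $z_0$ and $\chi$.

#### A.4.1 Tracking dependence on the initial sequence

Let $d=\chi(1/z_0)$. At $(z_0,1,1)$, each substitution, deletion and insertion has rate $1$, $d$ and $z_0d$ respectively. Given a small $\iota>0$, take $(z,\epsilon,\eta)$ close enough that all rates lie between $1-\iota$ and $1+\iota$ times these values. We can then run the process with four kinds of clocks.

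- Each letter is *refreshed*, that is, replaced by a uniform letter, at rate $4(1-\iota)$.
- Each letter is deleted at rate $(1-\iota)d$.
- A uniform letter is inserted at each place at rate $4(1-\iota)z_0d$. For the empty sequence we use the full rate $4\chi(z)$.
- Each letter is *inspected* at rate $C\iota$. An inspection reads the letter and its neighbours. It then substitutes the letter, deletes it, inserts next to it, or does nothing, with probabilities that supply the remaining rates.

We call the first three kinds of events *blind*. The probabilities used by an inspection can be taken to be invariant under swapping all the letters involved.

Alongside $X_t$ we maintain a partition of its letters into classes. One class, possibly empty, is *anchored*, and initially it contains every letter. An unanchored class with at least two letters is a *segment*. Its *span* is the interval from its first letter to its last.

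A refreshed or blindly inserted letter forms a new class on its own. An inspection merges the classes of the letters read, every segment whose span contains a letter read, and any letter it inserts. The merged class is anchored if one of the letters read was. These rules keep the spans of distinct segments disjoint. Let $a_t$ be the number of anchored letters.

**Lemma A.5.** *$|E\,\mathrm{gc}(X_t)-1/2|\le E[a_t/|X_t|]$, where $0/0=0$.*

*Proof.* Condition on the history of the clocks, and on whether and where each inspection inserted or deleted a letter. This history determines the length, the partition and the clock rates. We claim that the conditional law of $X_t$ is invariant under swapping the letters of any one unanchored class.

This holds initially, and blind events preserve it. At an inspection, a swap of an untouched class commutes with the update. If the merged class is unanchored, it is a union of unanchored classes and contains all the letters read. Its swap therefore preserves the law before the update, commutes with the update, and does not alter the recorded outcome. This proves the claim by induction.

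Each unanchored letter is thus strong with conditional probability $1/2$, and the lemma follows. □

#### A.4.2 Decay of the anchored class

An inspection can anchor a whole segment at once, so we weight each anchored letter by the segments around it.

**Proposition A.6.** *For small $\iota$, $Ea_t\le|X_0|e^{-(d+3)t}$.*

*Proof.* Call a bond *closed* if it does not lie inside a span. The position of a letter is the number of closed bonds to its left, so all letters of a span share a position. Give a segment $J$ with $s_J$ letters, whose span has $n_J$ letters, the weight $\varphi_J=\zeta^{s_J}e^{\theta n_J}$. We fix $\theta>0$ small and $\zeta\ge2$ large so that
$$4z_0e^\theta<1,\qquad(1-1/\zeta)(4+de^{-\theta})>d.\tag{9}$$

For an anchored letter $i$, apply section A.2 with $R=4$ to the segments together with $i$, which gets weight one. Let $Z_i\ge1$ be the sum of $w(I)$ over sets containing $i$, and let $Z_{i,J}$ be the sum over sets containing both $i$ and $J$. Such a set has as many gaps as it has segments. Let $Z=\sum_iZ_i$. Then $Z\ge a_t$, and initially $Z=|X_0|$. We bound the drift of $Z$ in three steps.

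*1. Blind events.* Refreshing or deleting $i$ removes $Z_i$, at rate $(1-\iota)(4+d)$. Now consider the effect on $Z_i$ of the other blind events.

An event within the span of $J$ narrows no gap. An insertion at one of the $n_J-1$ inner places multiplies $\varphi_J$ by $e^\theta$. The span has at least $n_J-1$ letters other than $i$, and deleting one multiplies $\varphi_J$ by at most $e^{-\theta}$. For the $s_J\ge2$ letters of $J$ itself, deletion multiplies $\varphi_J$ by at most $e^{-\theta}/\zeta$, and refreshment by at most $1/\zeta$. These events contribute at most $(1-\iota)Z_{i,J}$ times
$$-2(1-1/\zeta)(4+de^{-\theta})-(n_J-1)\,d(1-e^{-\theta})(1-4z_0e^\theta).$$
By (9), this contribution is at most $-(2d+cn_J)Z_{i,J}$ for small $\iota$.

Outside the spans, only deletions can raise $Z_i$. A gap of size $g$ is narrowed by one at rate at most $dg$, and
$$g\Big(\frac{\psi(g-1)}{\psi(g)}-1\Big)=\frac{g(2g+7)}{(g+3)^2}\le2.$$
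These deletions contribute at most $2d\sum_JZ_{i,J}$. In total, blind events contribute at most
$$-(1-\iota)(4+d)Z_i-c\sum_Jn_JZ_{i,J}.$$

*2. The effect of inspections on an existing $Z_i$.* An inspection can remove only the closed bonds next to the inspected letter. Each closed bond is thus removed at rate at most $C\iota$. By Lemma A.1 (B), this contributes at most $C\iota\sum_JZ_{i,J}$.

If the merged class is anchored, the other effects are to remove segments and widen gaps. If it is a segment, its weight is at most $\zeta^4e^{4\theta}$ times the product of the weights of the segments merged. This is no more than the weight obtained by adding an object of weight $\zeta^4e^{4\theta}$ at the inspected letter and fusing.

Letters outside spans have distinct positions. By Lemma A.1 (B) and (C), adding such an object at each of them in turn costs at most $C(Z_i+\sum_JZ_{i,J})$ in total. Adding it at a letter in the span of $J$ costs at most $CZ_{i,J}$, by fusion with $J$. Altogether, this step contributes at most
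$$C\iota\Big(Z_i+\sum_Jn_JZ_{i,J}\Big).$$

*3. Newly anchored letters.* Say an inspection reads the anchored letter $i$ and merges a set $\mathcal J$ of at most three segments. Let $\Pi=\prod_{J\in\mathcal J}(1+\varphi_J)$, and let $Z_i^-$ be the part of $Z_i$ coming from sets that avoid $\mathcal J$. All the merged letters lie within distance $2$ of $i$, so Lemma A.1 (C) gives $Z_i\ge\psi(2)^3\,\Pi\,Z_i^-$.

There are at most $4+\sum_{J\in\mathcal J}s_J\le4\Pi$ newly anchored letters $i'$. By Lemma A.1 (B) and (C), replacing $i$ by $i'$ and performing the mutation multiplies each term of $Z_i^-$ by at most $C$. So each new $Z_{i'}$ is at most $CZ_i^-$, and together they sum to at most $CZ_i$. Since $i$ is read at rate at most $C\iota$, this step contributes at most $C\iota Z$.

Summing over $i$, the drift of $Z$ is at most $-(d+3)Z$ for small $\iota$. Localized as in (3), this shows that $e^{(d+3)t}Z$ is a supermartingale, and the proposition follows. □

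*Proof of Theorem 3.1.* The bound is trivial for $t<1$, so say $t\ge1$. Let $m=|X_0|e^{-(d+2)t}$, so that $Ea_t\le me^{-t}$. If $m\le1$, then $E[a_t/|X_t|]\le Ea_t\le e^{-t}$.

Now say $m>1$. For small $\iota$, each letter is deleted at rate at most $d+1$. By (2), $|X_t|$ dominates a binomial variable with mean $me^t\ge2m$. Chebyshev's inequality gives $P(|X_t|<m)\le4/(me^t)\le4e^{-t}$. Hence
$$E[a_t/|X_t|]\le Ea_t/m+P(|X_t|<m)\le5e^{-t},$$
and Lemma A.5 completes the proof. □

### A.5 Proofs for Stein discrepancies

For part (A) we solve the Stein equation by the generator method [Barbour, 1990]. For part (B) we use the occupation measure of a long sequence as it shrinks.

*Proof of Corollary 3.3.* (A) Let $f=-\int_0^\infty(P_t\mathrm{gc}-1/2)\,dt$. By Theorem 3.1, $\|f\|_\infty\le5$. Every sequence has finitely many neighbours, so $\mathcal L_p$ commutes with the integral, and the backward Kolmogorov equation gives $\mathcal L_pf=\mathrm{gc}-1/2$. Now use $\pm f/5$ in the definition of $D_p(q)$.

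(B) Start from the sequence $\mathtt{ATAT}\ldots$ of length $L$. Let $\ell=\lfloor\sqrt L\rfloor$ and $\tau=\tau_\ell$, and define
$$q_L(X)=\frac1{E\tau}\,E\int_0^\tau\mathbb 1(X_t=X)\,dt.$$
By Lemma A.3 this is a distribution with finite mean length, and the expected number of jumps before $\tau$ is finite. By (2), $E\tau\to\infty$ as $L\to\infty$. For $\|f\|_\infty\le1$, Dynkin's formula gives
$$E_{q_L}\mathcal L_pf=\frac{Ef(X_\tau)-f(X_0)}{E\tau}\le\frac2{E\tau},$$
so $D_p(q_L)\to0$.

Take $T$ as in section A.3.4. By the strong Markov property and Lemma A.3, the expected time spent in bad sequences before $\tau$ is at most
$$C\nu^{-1}E\big[\log|X_T|\,;\,X_T\text{ is bad}\big].$$
By (7) and (8), this stays bounded as $L\to\infty$. The probability of a bad sequence under $q_L$ therefore tends to zero, and $\limsup_LE_{q_L}\mathrm{gc}\le\delta$. Starting from $\mathtt{GCGC}\ldots$ gives $q'_L$ in the same way. □
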